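\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathsf{e}}
\newcommand{\Pois}{\mathrm{Pois}}

\title{A 0.42-Approximation for Stochastic Matching with Patience\\ under Random-Order Edge Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic matching with patience, the edges of a weighted graph exist independently with known probabilities. A probed edge that exists must be matched, and each vertex tolerates a limited number of probes. We study algorithms that see the edges once, in uniformly random order. For general graphs with patience at least $2$, we give a $0.42$-approximate algorithm. This improves on the $0.382$ of Brubach, Grammel, Ma, MacRury and Srinivasan and the later $0.395$ of Pollner, Roghani, Saberi and Wajc. When patience $1$ is also allowed, a variant is $0.339$-approximate, improving on $0.31$. The analysis deletes the two endpoints of an edge and applies Jensen's inequality to the execution on the remaining graph. In this way it credits every competing edge that is itself blocked, towards both the matching and the patience constraints.
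\end{abstract}

\section{Introduction}

An instance of stochastic matching is a graph in which each edge $e$ has a weight and is \emph{active} independently with a known probability $p_e$. An algorithm learns the state of an edge by \emph{probing} it. It may do so only while both endpoints are unmatched, and it must match the edge if the edge is active. Its expected weight is compared with that of the best adaptive probing algorithm.

\textbf{Patience constraints.} At most $t_v$ edges at a vertex $v$ may be probed. Chen et al.~\cite{CIK} introduced this restriction with kidney exchange and online dating in mind, and Bansal et al.~\cite{BGL} introduced the weighted problem. We allow $t_v=\infty$.

\textbf{Probing order.} An algorithm is \emph{random-order} if, knowing the instance in advance, it receives the edges in uniformly random order and probes or discards each one on arrival. The benchmark remains free to choose its order.

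\subsection{Summary of Results}

We round the standard linear relaxation, whose variable $y_e$ stands for the probability of probing $e$. Our guarantees hold edge by edge: a ratio of $c$ means that each $e$ is probed with probability at least $cy_e$.

\begin{result}\label{res:main}
A $\mathbf{0.42}$-approximate random-order algorithm for general graphs in which every patience is at least $2$.
\end{result}

Under the same hypothesis and in the same model, Brubach et al.~\cite{BGMMS} proved $\mathbf{0.382}$. The best previous ratio is the $\mathbf{0.395}$ of Pollner et al.~\cite{PRSW}; see~\cite{DGM} for the role of the hypothesis in both papers. No random-order algorithm exceeds $1/2$ against this relaxation~\cite{MMG}, and we do not close the remaining gap. On bipartite graphs, Derakhshan et al.~\cite{DGM} reach $0.58$ by controlling the probing order and using a stronger relaxation.

\begin{corollary}\label{cor:one}
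The ratio becomes $\mathbf{0.446}$ if, in addition, every edge has an endpoint of infinite patience.
\end{corollary}

This covers bipartite graphs with patience on one side, where the random-order guarantee of~\cite{PRSW} is $0.426$.

\begin{result}\label{res:all}
A $\mathbf{0.339}$-approximate random-order algorithm for general graphs with arbitrary patience values.
\end{result}

Here the previous random-order guarantee is the $\mathbf{0.31}$ of Baveja et al.~\cite{BCN}. Once patience $1$ is allowed, the algorithm of~\cite{BGMMS} attains at most $1/3$ against the relaxation.

\subsection{Description of Techniques}

\textbf{Crediting all blocked competitors.} As in~\cite{BCN,BGMMS,PRSW}, we propose edges independently, with attenuated probabilities. The analysis of~\cite{BGMMS} treats every earlier proposal next to $e=uv$ as if it were carried out. Pollner et al.\ add the event that exactly one competing edge appears and is blocked at its other endpoint. MacRury et al.~\cite{MMG} refine this for infinite patience. Going further by listing events is hard, because different neighbors are blocked in a correlated way.

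We condition instead on the whole execution in $G-u-v$. The probability that $e$ can be probed is then an explicit product. Its logarithm is bounded by a sum with one term per neighbor, so Jensen's inequality leaves only the marginal law of the time at which each neighbor becomes unavailable. The same bound records that an unavailable neighbor uses none of the patience of $u$.

\textbf{Separating patience from matching.} For this conditioning to work, failed probes at $u$ must not affect the rest of the graph. We arrange this by simulating any probe that patience forbids. Simulated probes are a standard device; see for example~\cite{DGM}.

\textbf{The attenuation function.} Our function has three factors. The first attenuates edges with large $p_ey_e$, following~\cite{BGMMS}. The second attenuates edges at vertices with slack in their matching constraint, following~\cite{PRSW}. The third attenuates edges that take a large share of an endpoint's patience.

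\subsection{Roadmap}

Section~\ref{sec:pre} collects notation and known facts. Section~\ref{sec:main} proves Result~\ref{res:main} and Corollary~\ref{cor:one}, and Section~\ref{sec:unit} proves Result~\ref{res:all}.

\section{Notation and Preliminaries}\label{sec:pre}

Let $G=(V,E)$ be a simple graph with weights $w_e\ge0$, and let $\delta(v)$ be the set of edges at $v$. The relaxation is
\begin{equation}\label{lp}
\max\sum_e w_ez_e\quad\text{subject to}\quad
\sum_{e\in\delta(v)}z_e\le1,\quad \sum_{e\in\delta(v)}y_e\le t_v,\quad z_e=p_ey_e,\quad 0\le y_e\le1 .
\end{equation}

\begin{lemma}[\cite{BGL}]\label{lem:lp}
No probing algorithm has expected weight above the optimum of~\eqref{lp}.
\end{lemma}

Given a feasible solution, put
\[
b_e=y_e-z_e,\qquad d_v=1-\sum_{e\in\delta(v)}z_e,\qquad n_v=t_v-1,\qquad \beta_{v,e}=b_e/n_v,
\]
with $\beta_{v,e}=0$ if $t_v=\infty$. Until Section~\ref{sec:unit} we assume $n_v\ge1$. Non-edges are given $y=0$. Feasibility implies
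\begin{equation}\label{eq:feas}
\sum_{e\in\delta(v)}b_e\le n_v+d_v,\qquad \beta_{v,e}\le(1-z_e)/n_v .
\end{equation}

Let $\pi_n=\Pr[\Pois(n)>n]$. This sequence increases to $1/2$~\cite{Tei}. Define
\[
\Gamma_n(\theta)=\begin{cases}-\ln\Pr[\Pois(n\theta)\le n]&\text{if }0\le\theta\le1,\\
-\ln(1-\pi_n\theta^{n+1})&\text{if }\theta\ge1\text{ and }\pi_n\theta^{n+1}<1.\end{cases}
\]

\begin{lemma}\label{lem:pois}
If $N$ is a sum of independent Bernoulli variables with mean $n\theta$, and $\Gamma_n(\theta)$ is defined, then $-\ln\Pr[N\le n]\le\Gamma_n(\theta)$.
\end{lemma}
\begin{proof}
For $\theta\le1$ this is the Poisson comparison of Baveja et al.~\cite{BCN}, which also follows from Hoeffding~\cite{Hoe}. For $\theta>1$, retain each success independently with probability $1/\theta$. The new sum $N'$ has mean $n$, so $\pi_n\ge\Pr[N'>n]\ge\theta^{-(n+1)}\Pr[N>n]$.
\end{proof}

We also use a single-crossing inequality, as do~\cite{MMG,BGMMS}.

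\begin{lemma}\label{lem:cross}
Suppose $D\le0$ on $(0,r_0)$, $D\ge0$ on $(r_0,1)$, and $\int_0^1D\ge0$. Then $\int_0^1\omega D\ge0$ for every bounded, nonnegative, nondecreasing $\omega$.
\end{lemma}
\begin{proof}
Integrate $\omega D\ge\omega(r_0)D$.
\end{proof}

\section{Algorithm and Analysis for Result~\ref{res:main}}\label{sec:main}

\subsection{Description of the Algorithm and Its Attenuation Function}

Set $\kappa=0.594$, $\gamma=0.177$ and $\lambda=0.055$. For $e=uv$ define
\[
a(e)=\exp\bigl(-\kappa z_e-\gamma(d_u+d_v)-\lambda(\beta_{u,e}+\beta_{v,e})\bigr).
\]

\noindent\textbf{Algorithm 1.} Initially every vertex is \emph{open}. When $e$ arrives:
\begin{enumerate}
\item \emph{Propose} $e$ independently with probability $a(e)y_e$. Discard $e$ unless it is proposed and both endpoints are open.
\item If both endpoints have patience left, probe $e$. Otherwise simulate the probe with an independent coin of bias $p_e$.
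\item If the real or simulated probe succeeds, \emph{close} both endpoints.
\end{enumerate}

Matched vertices are closed, so every probe is legal. Simulated probes earn nothing.

\begin{theorem}[corresponds to Result~\ref{res:main}]\label{thm:main}
If $t_v\ge2$ for all $v$ and $y$ is feasible for~\eqref{lp}, then Algorithm 1 probes each edge $e$ with probability at least $0.42\,y_e$.
\end{theorem}

The decision to probe $e$ is independent of its state. Result~\ref{res:main} therefore follows from Lemma~\ref{lem:lp} by taking $y$ optimal.

\subsection{Analysis of the Algorithm}

Give the edges independent uniform arrival times in $[0,1]$. A real and a simulated probe have the same law given the past, so we may use one independent Bernoulli$(p_f)$ outcome per edge $f$ for both. Call a proposed edge \emph{successful} if its outcome is $1$, and \emph{failed} otherwise. The closed vertices are exactly those covered by the greedy matching on successful edges. In particular, they do not depend on patience.

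Fix $e=uv$. For $i\notin\{u,v\}$, let $T_i$ be the time at which $i$ closes when this greedy process is run on $G-u-v$, with $T_i=\infty$ if it never closes. Let $X$ be an independent variable with density $\eu^{-2x}/Z$ on $[0,1]$, where $Z=(1-\eu^{-2})/2$. Put $\tau_i=\min(T_i,X)$. All sums over $i$ range over $V\setminus\{u,v\}$.

Given $\tau=(\tau_i)$, let $N_u$ be a sum of independent Bernoulli variables with means
\[
q_{ui}=\frac{a(ui)\,b_{ui}\,\tau_i}{1-a(ui)\,z_{ui}\,\tau_i}.
\]
The \emph{cost} of the endpoint $u$ is
\begin{equation}\label{eq:cost}
C_u=\gamma d_u+0.297z_e+\lambda\beta_{u,e}+\sum_i\E\bigl[-\ln(1-a(ui)z_{ui}\tau_i)\bigr]+\E\bigl[-\ln\Pr[N_u\le n_u\mid\tau]\bigr].
\end{equation}
Define $N_v$ and $C_v$ symmetrically.

\begin{lemma}\label{lem:jensen}
The edge $e$ is probed with probability at least $0.8593\,\eu^{-C_u-C_v}y_e$.
\end{lemma}
\begin{proof}
Suppose $e$ arrives at time $x$. Consider the event that, for both $r\in\{u,v\}$:
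\begin{itemize}
\item no edge $ri$ is successful and arrives before $\min(T_i,x)$;
\item at most $n_r$ edges $ri$ are failed and arrive before $\min(T_i,x)$.
\end{itemize}
By induction over the arrivals before $x$, the first condition implies that the greedy processes on $G$ and $G-u-v$ agree until time $x$. So $u$ and $v$ are open at time $x$. Every earlier probe at $r$ is counted in the second condition, so both also have patience left.

Let $P(x,T)$ be the probability of this event given $T=(T_i)$. The edges at $u$ and $v$ are independent of each other and of $T$. Conditioning on the first condition gives
\[
P(X,T)=\prod_{r\in\{u,v\}}\Bigl(\Pr[N_r\le n_r\mid\tau]\prod_i(1-a(ri)z_{ri}\tau_i)\Bigr).
\]
By Jensen's inequality, $e$ is probed with probability at least
\[
y_ea(e)\int_0^1\E P(x,T)\,dx=y_ea(e)Z\,\E\bigl[\eu^{2X}P(X,T)\bigr]\ge y_eZ\eu^{2\E X}\eu^{-C_u-C_v}.
\]
Finally, $Z\eu^{2\E X}=0.85933\ldots$
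\end{proof}

We will bound each cost by $0.3579$, up to two correction terms whose sum is nonpositive.

\subsubsection{How long a neighbor stays open}

Let $Q(s)=0.86\int_0^s(1-r)^2dr$. For $\sigma\in[0,1]$, define a variable $S_\sigma$ on $[0,1]$ by
\[
\Pr[S_\sigma>s]=\Pr[X>s]\,\bigl(1-(1-\sigma)Q(s)\bigr).
\]
The moments $m_k=\E X^k$ satisfy $m_0=1$ and $m_k=km_{k-1}/2-1/(\eu^2-1)$. We have $\E S_\sigma^k=M_k+\sigma\Delta_k$, where $M_k=m_k-\Delta_k$ and
\[
\Delta_k=\int_0^1ks^{k-1}\Pr[X>s]Q(s)\,ds=0.86k\Bigl(\frac{m_{k+1}}{k+1}-\frac{m_{k+2}}{k+2}+\frac{m_{k+3}}{3(k+3)}\Bigr).
\]
Both $M_k$ and $\Delta_k/k$ decrease in $k$. To six decimals, $m_8=0.043251$ and
\[
\begin{array}{c|cccccc}
k&1&2&3&4&5&6\\\hline
m_k&.343482&.186965&.123929&.091341&.071835&.058989\\
\Delta_k&.051415&.040013&.030303&.023784&.019346&.016201\\
M_k&.292068&.146951&.093626&.067558&.052490&.042787
\end{array}
\]

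\begin{lemma}\label{lem:open}
For every $i\notin\{u,v\}$ and every smooth, nondecreasing, convex $\varphi$ on $[0,1]$,
\[
\E\varphi(\eu^{-\gamma d_i}\tau_i)\le\E\varphi(S_\sigma),\qquad\text{where }\sigma=z_{ui}+z_{vi}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: $\E\varphi(\tau_i)\le\E\varphi(S_{\sigma+d_i})$.}
Let $f=ij$ be an edge of $G-u-v$. If $f$ is successful and precedes all other successful edges at $i$ and $j$, then $i$ closes when $f$ arrives. These events are disjoint for different $f$. Hence the density of $T_i$ at $r$ is at least $\sum_fz_f\rho_f(r)$, where
\[
\rho_f(r)=a(f)(1-Ar)(1-A'r),\qquad A=1-d_i-z_f,\quad A'=1-d_j-z_f .
\]
Put $V_\varphi(r)=\int_r^1\varphi'(s)\Pr[X>s]\,ds$. Then
\[
\E\varphi(\tau_i)\le\E\varphi(X)-\sum_fz_f\int_0^1V_\varphi\rho_f,\qquad
\E\varphi(S_{\sigma+d_i})=\E\varphi(X)-\sum_fz_f\int_0^1V_\varphi Q',
\]
since $\sum_fz_f=1-\sigma-d_i$. It suffices to show $\int V_\varphi(\rho_f-Q')\ge0$.

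The ratio $\rho_f/Q'$ is nondecreasing because $A,A'\le1$. The ratio $V_\varphi/V_{\rm id}$ is nondecreasing because $\varphi'$ is. By Lemma~\ref{lem:cross}, we need only treat $\varphi={\rm id}$. In that case the claim reads $a(f)\Phi(A,A')\ge\Delta_1$, where
\[
\Phi(A,A')=m_2/2-(A+A')m_3/6+AA'm_4/12 .
\]
On $[0,1]^2$ we have $-\partial_A\Phi=m_3/6-A'm_4/12\ge\gamma\Phi(0,A')\ge\gamma\Phi(A,A')$. The middle inequality is linear in $A'$ and holds at $0$ and $1$. The same applies to $\partial_{A'}$. With $\ell=1-z_f$, this and~\eqref{eq:feas} give
\[
a(f)\Phi(A,A')\ge\eu^{-\kappa(1-\ell)-2\lambda\ell}\Phi(\ell,\ell)\ge\tfrac12m_2\eu^{-\kappa}\cdot\eu^{0.484\ell}(1-0.442\ell+0.081\ell^2).
\]
Since $\eu^{-0.484\ell}\le1-0.484\ell+0.118\ell^2\le1-0.442\ell+0.081\ell^2$, the right side is at least $\frac12m_2\eu^{-\kappa}>0.0516>\Delta_1$.

\emph{Step 2: $\E\varphi(\eu^{-\gamma d}S_{\sigma+d})$ is nonincreasing in $d$.}
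Write $\tilde\varphi(s)=\varphi(\eu^{-\gamma d}s)$. The derivative in $d$ is
\[
\int_0^1\tilde\varphi'(s)\Pr[X>s]Q(s)\,ds-\gamma\,\E[S_{\sigma+d}\,\tilde\varphi'(S_{\sigma+d})].
\]
Replacing $S_{\sigma+d}$ by the stochastically smaller $S_0$ can only increase it. Let $\Lambda(s)=2/(1-\eu^{-2(1-s)})$ be the hazard rate of $X$. The derivative is then at most $-\int\tilde\varphi'D$, where
\[
D(s)=s\Pr[X>s]\,\Bigl\{\gamma Q'(s)+\gamma\Lambda(s)(1-Q(s))-Q(s)/s\Bigr\}.
\]
As $\Lambda'\ge0$ and $(1-s)\Lambda(s)\le2.32$, the term in braces has derivative at least
\[
0.86\bigl(1-\tfrac23s-4.32\gamma(1-s)\bigr)>0 .
\]
Also $\int D=\gamma M_1-\Delta_1>0$. Lemma~\ref{lem:cross} gives $\int\tilde\varphi'D\ge0$.

To conclude, apply Step 1 to $s\mapsto\varphi(\eu^{-\gamma d_i}s)$, and then Step 2.
\end{proof}

From now on we consider the endpoint $u$ and write $d=d_u$, $n=n_u$ and $g=\eu^{-\gamma d}$. For a given $i$ we write
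\[
z=z_{ui},\qquad z'=z_{vi},\qquad \beta=\beta_{u,ui},\qquad \eta=\eu^{-\lambda\beta}.
\]
Thus $a(ui)\le g\eta\,\eu^{-\kappa z}\eu^{-\gamma d_i}$.

\subsubsection{The cost of successful edges}

Let $\xi=z\eu^{-\kappa z}$ and $B(z)=\sum_{k\ge1}\xi^k\Delta_k/k$. The function $B$ is nondecreasing on $[0,1]$. Bounding the terms with $k\ge4$ by a geometric series gives $B(1)\le0.038$.

\begin{lemma}\label{lem:succ}
$\E[-\ln(1-a(ui)z\tau_i)]\le0.297z-0.019z^2+B(z)(z'-z)-(0.01248\beta+0.036d)z$.
\end{lemma}
\begin{proof}
By convexity and Lemma~\ref{lem:open}, the left side is at most
\[
g\eta\,\E[-\ln(1-\xi S_{z+z'})]=g\eta\Bigl(\xi\sum_{k\ge1}U_k+B(z)(z'-z)\Bigr),\qquad U_k=\xi^{k-1}\frac{M_k+2z\Delta_k}{k}.
\]
We claim that $\sum_kU_k\le(0.297-0.019z)\eu^{\kappa z}$. From $\eu^{\kappa z}\ge1+\kappa z+\kappa^2z^2/2$ we get
\begin{equation}\label{eq:406}
1/(\eu^{\kappa z}-z)\le1+0.406z ,
\end{equation}
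so $\xi/(1-\xi)\le z(1+0.406z)$. Using $\eu^{-x}\le1-x+x^2/2$ for $U_2$, and a geometric series for $k\ge4$,
\begin{align*}
U_1&\le0.29207+0.10283z,\\
U_2&\le\xi(0.07348+0.04002z)\le0.07348z-0.0036z^2-0.0037z^3,\\
\sum_{k\ge3}U_k&\le\xi^2\bigl(0.03121+0.02021z+z(1+0.406z)(0.01689+0.0119z)\bigr)\le0.0313z^2 .
\end{align*}
The last step compares the bracket with the Taylor series of $0.0313\eu^{2\kappa z}$, coefficient by coefficient. On the other side,
\[
(0.297-0.019z)\eu^{\kappa z}\ge0.297+0.1574z+0.0411z^2+0.007z^3 .
\]
The difference is at least $0.00493-0.01891z+0.0134z^2+0.0107z^3$. This cubic is convex on $[0,1]$, and its tangent at $z=0.46$ is positive there. The claim follows.

The expectation is therefore at most $g\eta\,Y$, where $Y=0.297z-0.019z^2+B(z)(z'-z)\ge0.24z$. It remains to note that $1-g\eta=(1-\eta)+\eta(1-g)\ge0.052\beta+0.15d$.
\end{proof}

\subsubsection{The cost of failed edges}

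Assume $n<\infty$, and let $\theta=\frac1n\sum_iq_{ui}$. With $\chi_z(s)=s/(\eu^{\kappa z}-zs)$ we have
\begin{equation}\label{eq:theta}
\theta\le g\sum_i\beta\eta\,\chi_z(\eu^{-\gamma d_i}\tau_i).
\end{equation}
By~\eqref{eq:406}, $\chi_z(s)\le(1+0.406z)s$. Writing $b=b_{ui}$, we have $bz\le bz/(b+z)$, and the latter function is monotone and superadditive. So $\sum_ibz\le(n+d)(1-d)/(n+1)$, and
\begin{equation}\label{eq:Theta}
\theta\le\Theta X,\qquad\text{where }\Theta=\Theta(d)=\eu^{-\gamma d}\Bigl(1+\frac dn\Bigr)\Bigl(1+\frac{0.406(1-d)}{n+1}\Bigr).
\end{equation}
Note that $\ln\Theta$ is concave in $d$.

The next lemma bounds the last term of~\eqref{eq:cost} by a polynomial in $\theta$. The columns $F$ and $W$ of Table~\ref{tab} are used afterwards.

\begin{table}[h]
\centering
\begin{tabular}{c|l|l|c|c}
$n$&$\psi(\theta)=\sum_kc_k\theta^k$&$\varepsilon$&$F$&$W$\\\hline
$1$&$0.045\theta+0.29\theta^2$&$0.0029+0.021d$&$0.0579$&$0.041d$\\
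$2$&$0.275\theta^2+0.14\theta^3$&$0.0028+0.064d$&$0.0576$&$0.024d$\\
$3$&$0.094\theta^2+0.381\theta^3$&$0.0038$&$0.0553$&$0.008d$\\
$4$ to $6$&$0.501\theta^3$&$0.0051$&$0.0550$&$0$\\
$7$ to $12$&$0.552\theta^3$&$0.0037$&$0.0561$&$0$\\
$\ge13$&$0.694\theta^4$&$0.0032$&&$0$
\end{tabular}
\caption{Constants for each range of $n=t_u-1$.}\label{tab}
\end{table}

\begin{lemma}\label{lem:tail}
$\E[-\ln\Pr[N_u\le n\mid\tau]]\le\E\psi(\theta)+\varepsilon$, with $\psi$ and $\varepsilon$ as in Table~\ref{tab}.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pois} it suffices to bound $\E\Gamma_n(\theta)$.

\emph{The case $n=1$.} Here $\Theta$ increases in $d$, so $\theta\le\Theta(1)<1.676$. We first show that $\Gamma_1(\theta)\le\psi(\theta)+0.0082\theta^8$.

On $[0,1]$ we have $\Gamma_1(\theta)=\theta-\ln(1+\theta)$. The difference $\psi-\Gamma_1$ vanishes at $0$, and its derivative has the sign of $0.58\theta^2-0.375\theta+0.045$. Its only interior local minimum is at $\theta=0.487\ldots$, where its value exceeds $0.0004$.

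On $[1,1.676]$, put $x=\pi_1\theta^2\le0.74225$. Then
\[
-\ln(1-x)\le x+\tfrac12x^2+\tfrac13x^3+0.665x^4\le0.2643\theta^2+0.035\theta^4+0.0062\theta^6+0.00325\theta^8 .
\]
Since $\theta^6\le1.08\theta^4+\theta^8/4.32$, it is enough that $0.045\theta^{-3}+0.0257\theta^{-2}+0.0035\theta^4\ge0.0417$. The left side is convex, and its minimum, near $\theta=1.47$, exceeds $0.042$.

Next we show that $\Theta^8\le8+59d$. Replace $\ln\Theta$ by its tangent at $d=0.2$ on $[0,\frac12]$, and by its tangent at $d=0.8$ on $[\frac12,1]$. The resulting bounds on $\Theta^8$ are convex. Their endpoint values are below $5.1$ and $34.4$ on the first interval, and below $31.5$ and $65.6$ on the second. Hence $0.0082\,\E\theta^8\le0.0082\,m_8(8+59d)\le\varepsilon$.

\emph{The case $n\ge2$, $\theta\le1$.} We show that $\Gamma_n\le\psi$ on $[0,1]$. With $\mu=n\theta$,
\[
\theta\,\Gamma_n'(\theta)=\frac{\mu^{n+1}/n!}{\sum_{j\le n}\mu^j/j!}.
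\]
This is log-concave as a function of $\ln\theta$. So is $\Gamma_n$, its integral with respect to $\ln\theta$. For any $\theta_0\in(0,1]$ it follows that
\[
\Gamma_n(\theta)\le\Gamma_n(\theta_0)(\theta/\theta_0)^k,\qquad k=\theta_0\Gamma_n'(\theta_0)/\Gamma_n(\theta_0),
\]
where the left derivative is meant at $\theta_0=1$. We use these points:
\[
\begin{array}{c|ccccc}
n&2&3&4&5&6\\\hline
\theta_0&2/3&2/3&3/4&9/10&1\\
\Gamma_n(\theta_0)&.163262&.154173&.204244&.352497&.500376\\
k&2.2529&2.7310&3.0274&3.1024&3.1767
\end{array}
\]
For $n=2,3$, apply $x^k\le(3-k)x^2+(k-2)x^3$ to $x=\theta/\theta_0$. For $n=4,5,6$, use $\theta^k\le\theta^3$.

For $n\ge7$ take $\theta_0=1$. Since $1-\pi_n\ge1/2$, we have $(1-\pi_n)\Gamma_n(1)\le\frac12\ln2$, and so $k\ge2n^{n+1}\eu^{-n}/(n!\ln2)$. This bound increases in $n$. It exceeds $3$ at $n=7$ and $4$ at $n=13$. Finally, $\Gamma_n(1)\le\Gamma_{12}(1)<0.552$ for $n\le12$, and $\Gamma_n(1)\le\ln2<0.694$ for all $n$.

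\emph{The case $n\ge2$, $\theta>1$.} Let $L>1$ be an upper bound on $\Theta$. On $[1,L]$, $\Gamma_n$ lies below its chord and $\psi$ lies above its tangent at $1$. So on all of $[0,L]$,
\[
\Gamma_n(\theta)-\psi(\theta)\le H\,\frac{(\theta-1)^+}{L-1},\qquad H=\bigl(\Gamma_n(L)-\psi(1)-\psi'(1)(L-1)\bigr)^+ .
\]
With $\ell=1-1/L$,
\[
\frac{\E(LX-1)^+}{L-1}=\frac{\eu^{2\ell}-1-2\ell}{2\ell(\eu^2-1)}\le\frac{\ell}{(1-\ell)(\eu^2-1)}\le0.157(L-1).
\]
By~\eqref{eq:Theta}, it remains to check that $0.157(L-1)H\le\varepsilon$.
\begin{itemize}
\item For $n=2$, $\Theta$ increases in $d$. On $[0,0.06]$, $[0.06,0.3]$ and $[0.3,1]$ we may take $L=1.15$, $1.2$ and $1.257$. The products are below $0.0028$, $0.0066$ and $0.0147$, each at most $\varepsilon$ on its interval.
\item For $n=3$, the tangent of $\ln\Theta$ at $d=0.6$ allows $L=1.125$. The product is below $0.0038$.
\item For $n\ge4$, $\ln\Theta$ has negative slope at $0$, so we take $L=1+0.406/(n+1)$. Then $H\le-\ln(1-1.501\pi_n)-\psi(1)$. The bounds $\pi_6<0.3937$, $\pi_{12}<0.4241$ and $\pi_n<1/2$ give the last three rows.\qedhere
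\end{itemize}
\end{proof}

We also need the moments of the summands in~\eqref{eq:theta}.

\begin{lemma}\label{lem:mom}
Let $(s_1,s_2,s_3,s_4)=(0,\,0.026,\,0.055,\,0.11)$. For $1\le k\le4$,
\[
\E\bigl[\chi_z(\eu^{-\gamma d_i}\tau_i)^k\bigr]\le M_k+(\Delta_k+s_k)z+\Delta_kz' .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:open} we may replace the argument of $\chi_z$ by $S_\sigma$, where $\sigma=z+z'$. We have $\chi_z(s)\le s/(1-\omega)$, where $\omega=z(s-c)$ and $c=\kappa+\kappa^2z/2\in[0.594,0.771]$. Also $\omega\le0.23$.

The quotient $((1-\omega)^{-k}-1-k\omega)/\omega^2$ increases in $\omega$. It is therefore at most $K_k$, where $(K_1,\dots,K_4)=(1.3,\,4.3,\,9.5,\,17.5)$. With $\mu_j=M_j+\sigma\Delta_j$ and $z^2\le z$, we obtain $\E\chi_z(S_\sigma)^k\le\mu_k+zJ_k$, where
\[
J_k=k(\mu_{k+1}-\kappa\mu_k)+\Bigl(K_k(\mu_{k+2}-2c\mu_{k+1}+c^2\mu_k)-\tfrac12k\kappa^2\mu_k\Bigr)^+ .
\]
This is convex in each of $\sigma$ and $c$, so its maximum on $[0,1]\times[0.594,0.771]$ is at a corner. For $k=1,2,3,4$, the corner values are at most $-0.017$, $0.0258$, $0.0546$ and $0.1088$.
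\end{proof}

\subsubsection{Adding the costs}

Define the correction term
\[
D_u=\sum_i\bigl(B(z)(z'-z)+0.0095(z'^2-z^2)\bigr),
\]
and define $D_v$ by exchanging $z$ and $z'$. Since $B$ is nondecreasing,
\begin{equation}\label{eq:D}
D_u+D_v=-\sum_i(B(z)-B(z'))(z-z')\le0 .
\end{equation}

\begin{proposition}\label{prop:cost}
If $2\le t_u<\infty$, then $C_u\le0.3579+D_u$. If $t_u=\infty$, then $C_u\le0.297+D_u$.
\end{proposition}
\begin{proof}
We have $z_e+\sum_iz=1-d$ and $\gamma d+0.297(1-d)=0.297-0.12d$. If $t_u=\infty$, the last term of~\eqref{eq:cost} and $\beta_{u,e}$ vanish, so the claim follows from Lemma~\ref{lem:succ}.

Now let $n<\infty$. Put $R=1+d/n$ and $\nu_k=g^kR^{k-1}$. By~\eqref{eq:feas}, $\beta_{u,e}+\sum_i\beta\le R$. Apply the power mean inequality to~\eqref{eq:theta}, followed by Lemma~\ref{lem:mom}:
\begin{equation}\label{eq:psi}
\E\psi(\theta)\le\sum_kc_k\nu_k\sum_i\beta\eta^k\bigl(M_k+(\Delta_k+s_k)z+\Delta_kz'\bigr).
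\end{equation}
We write $\nu_k\le1+(\nu_k-1)^+$ and treat the two parts separately.

\emph{The part with $(\nu_k-1)^+$.} We have $\nu_k\le\exp(d((k-1)/n-k\gamma))$. Among the terms with $c_k\neq0$, only the following can have $\nu_k>1$:
\begin{itemize}
\item for $n=1$, $\nu_2=(1+d)\eu^{-2\gamma d}\le1+0.646d-0.228d^2$;
\item for $n=2$, $\nu_2\le1+0.158d$ and $\nu_3\le1+0.6d$;
\item for $n=3$, $\nu_3\le1+0.146d$.
\end{itemize}
For $n\le3$ we have $\sum_kc_k(\Delta_k+s_k)\le0.04$. So the terms containing $z$ total at most $0.026d\sum_iz$, and the term $-0.036dz$ of Lemma~\ref{lem:succ} cancels them. Since $\sum_i\beta z'\le1/n$, the other terms total at most
\[
\sum_kc_k(\nu_k-1)^+(M_kR+\Delta_k/n)\le W ,
\]
with $W$ as in Table~\ref{tab}. For $n=1$ this uses $0.29(0.646-0.228d)(0.187+0.147d)\le0.041$. For $n=2,3$ it uses $R\le1+1/n$.

\emph{The remaining part, for $n\le12$.} Here $k\beta\le2$ whenever $c_k\ne0$, so $\eta^k\le1-0.052k\beta$. Together with the term $-0.01248\beta z$ of Lemma~\ref{lem:succ}, the vertex $i$ contributes at most
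\[
\beta(F_0+\alpha z+\alpha'z')-\zeta\beta^2,
\]
where
\[
F_0=\sum_kc_kM_k,\quad \alpha=\sum_kc_k(\Delta_k+s_k)-0.01248,\quad \alpha'=\sum_kc_k\Delta_k,\quad \zeta=0.052\sum_kkc_kM_k .
\]
Their values, with $\zeta$ rounded down and the others up, are
\[
\begin{array}{c|ccccc}
n&1&2&3&4\text{ to }6&7\text{ to }12\\\hline
F_0&.05576&.05352&.04949&.04691&.05169\\
\alpha&.00898&.01762&.02623&.03026&.03461\\
\alpha'&.01392&.01525&.01531&.01519&.01673\\
\zeta&.00511&.00624&.00700&.00731&.00806
\end{array}
\]
By the arithmetic-geometric mean inequality and $\beta\le1/n$, the contribution is at most
\[
0.0095(z^2+z'^2)+\beta\Bigl(F_0+\frac1n\Bigl(\frac{\alpha^2+\alpha'^2}{0.038}-\zeta\Bigr)^{\!+}\Bigr)\le0.0095(z^2+z'^2)+F\beta ,
\]
with $F$ as in Table~\ref{tab}. Substitute these bounds and Lemmas~\ref{lem:succ} and~\ref{lem:tail} into~\eqref{eq:cost}. Since $F\ge\lambda$,
\[
C_u-D_u\le0.297-0.12d+F(1+d/n)+W+\varepsilon .
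\]
In each of the first five rows of Table~\ref{tab}, $F(1+d/n)+W+\varepsilon\le0.0609+0.12d$. This gives the claim.

\emph{The remaining part, for $n\ge13$.} Here $\sum_i\beta z$, $\sum_i\beta z'$ and $\beta_{u,e}$ are each at most $1/13$. So~\eqref{eq:psi} is at most $0.0469\sum_i\beta+0.0085$, and
\[
C_u-D_u\le0.297-0.12d+0.0469R+\frac{\lambda-0.0469}{13}+0.0085+0.0032<0.3579.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:cost} and~\eqref{eq:D} give $C_u+C_v\le0.7158$. Now apply Lemma~\ref{lem:jensen} and note that $0.8593\,\eu^{-0.7158}>0.42$.
\end{proof}

\subsection{Infinite Patience}

If one endpoint of $e$ has infinite patience, then $C_u+C_v\le0.6549$, and $0.8593\,\eu^{-0.6549}>0.446$. This proves Corollary~\ref{cor:one}. If both endpoints do, the bound is $0.8593\,\eu^{-0.594}>0.474$, which recovers the guarantee of~\cite{MMG}.

\section{Algorithm and Analysis for Result~\ref{res:all}}\label{sec:unit}

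\textbf{Description of the algorithm.} For a vertex $r$ with $t_r=1$, set $\beta_{r,e}=0$ and
\[
\rho_r=\eu^{-\gamma d_r}\bigl(1+0.406(1-d_r)\bigr).
\]
Set $\rho_r=0$ for the other vertices. For $e=uv$ let $h(e)=\exp(-(\rho_u+\rho_v)b_e/3)$. Run Algorithm 1 with one change: whenever it would probe $e$, do so only if an independent coin of bias $h(e)$ lands heads, and simulate the probe otherwise.

\begin{theorem}[corresponds to Result~\ref{res:all}]
For any patience values $t_v\ge1$ and any feasible $y$, the modified algorithm probes each edge $e$ with probability at least $0.339\,y_e$.
\end{theorem}
\begin{proof}
The new coins do not affect which vertices close, so Lemmas~\ref{lem:open} and~\ref{lem:succ} still hold. Count an edge as failed only if its coin also lands heads. This multiplies $q_{ui}$ by $h(ui)$. Lemma~\ref{lem:jensen} then holds with $\rho_ub_e/3$ added to $C_u$, and likewise for $v$. If $t_u\ge2$, then~\eqref{eq:theta} remains true, and so does Proposition~\ref{prop:cost}.

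Suppose $t_u=1$. The last term of~\eqref{eq:cost} is $\sum_i\E[-\ln(1-q_{ui})]$, and $b_e+\sum_ib_{ui}\le d$. The function $d\mapsto\rho_ud$ is concave on $[0,1]$, and its tangent at $1$ gives
\[
\rho_ud\le0.8378-0.349(1-d).
\]
Fix $i$, and put $s=\rho_ub_{ui}\le0.84$ and $x=s\eu^{-s/3}\le0.64$. By~\eqref{eq:406} and $z\le1-d$, we have $q_{ui}\le xX$. Therefore
\[
\E[-\ln(1-q_{ui})]\le m_1x+x^2\Bigl(\frac{m_2}2+\frac{m_3x}3+\frac{m_4x^2}{4(1-x)}\Bigr)\le m_1x\Bigl(1+\frac x3+\frac{x^2}6\Bigr)\le m_1s .
\]
For the second inequality, the bracket is convex and is at most $m_1(1/3+x/6)$ at $x=0$ and $x=0.64$. For the third, $s\ge x+x^2/3$ implies $\eu^{s/3}\ge1+x/3+x^2/6$.

Since $m_1>1/3$, adding Lemma~\ref{lem:succ} gives
\[
C_u-D_u\le0.297-0.12d+m_1\rho_ud\le0.465 .
\]
By~\eqref{eq:D}, $C_u+C_v\le0.93$ in every case, and $0.8593\,\eu^{-0.93}>0.339$.
\end{proof}

\end{document}
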